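# AN ANALYSIS OF A BICONJUGATE GRADIENT METHOD WITH DEFERRED PIVOTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite step and look-ahead versions of the biconjugate gradient method (BCG) skip unsafe iterates, which does not help when every iterate is bad. We describe a deterministic variant that postpones unsafe directions instead. In exact arithmetic it does not break down, for any nonsingular matrix and preconditioner and any starting vectors. Given a tolerance $0<\tau\le1$, its $k$th residual is at most $3k^{\log_23}/\tau$ times that of full GMRES. A step needs the same matrix products as a step of BCG. The method stores $O(1+\nu\log(k+1))$ vectors, where $\nu\le k$ is the largest number of singular values below $\tau$ in the normalized Galerkin matrices met so far. The inf-sup condition is the case $\nu=0$. No other choice of pivot thresholds, fixed in advance and at most polynomially small, removes the logarithm. For a symmetric matrix with $m$ negative eigenvalues and any nonsingular symmetric preconditioner, $O(m+1)$ vectors give a best approximation result whose constant is linear in $k$ and depends otherwise only on the condition number of the matrix.

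**Key words.** Biconjugate gradients, serious breakdown, inf-sup condition, short recurrences, indefinite preconditioners.

**AMS subject classifications.** 65F10, 65N22

## 1. Introduction

We study Krylov subspace methods for the real linear system

$$Ax=r_0, \tag{1}$$

where $A$ is a nonsingular $n\times n$ matrix, not assumed symmetric or definite. Full GMRES [18] minimizes the residual but keeps one vector for each step. Outside a small class of matrices, the usual short recurrences cannot perform this minimization [8]. The biconjugate gradient method (BCG) keeps a fixed number of vectors. It imposes a Galerkin condition against a second Krylov space, and it can fail when that condition is singular or nearly so.

Bank and Chan [3] showed that $2\times2$ composite steps remove the failures due to zero pivots, provided the underlying Lanczos process does not break down. They also proved that the computed iterates are optimal up to a constant, if the Galerkin problems satisfy the inf-sup condition of [1]. For general matrices they verified this condition in norms built from the completed Lanczos process. Their work leaves two questions: how to treat a serious breakdown of the Lanczos process, and how to obtain a best approximation result in a norm chosen beforehand.

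Look-ahead methods [17], [11] take longer steps, but a step may have to be arbitrarily long, and in an incurable breakdown it never ends. The QMR residual [12] is within the condition number of the Lanczos basis of the GMRES residual [15]. That number is controlled if the pivot blocks have no small singular values [16], which again requires that suitable blocks exist. The methods of Ye [20] and of Bai, Day and Ye [2] avoid small pivots by introducing new starting vectors, each of which lengthens the recurrence.

Our starting point is that skipping a step discards too much. A Galerkin matrix of order $k$ may be nearly singular in only a few directions. We call their number the *defect*. We impose the Galerkin condition in the safe directions, keep the others in memory, and minimize the residual over those kept. We call this the deferred pivot biconjugate gradient method (DPBCG). Our main result, Theorem 4.2, is that for every problem and every $0<\tau\le1$,

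$$\|r_k\|\le\frac{3k^{\log_23}}{\tau}\,\|r_k^{\rm GMRES}\|,\qquad d_k\le2\nu\log_2(k+1). \tag{2}$$

Here $d_k$ is the number of deferred directions, and $\nu$ is the largest defect at tolerance $\tau$ in the first $k$ steps. The method stores $O(d_k+1)$ vectors. Thus every breakdown, including an incurable one, can be passed at a cost in storage that depends on the defect and only logarithmically on its duration. We know of no earlier bound of this kind.

In section 2 we analyze elimination with deferred pivots on arbitrary nested spaces. The difficulty is that a small pivot can be caused by earlier choices of pivots, even when the current Galerkin matrix is well conditioned. Such pivots accumulate under a constant threshold. We remove them with thresholds that follow the binary expansion of the step number. In section 3 we apply this to Krylov spaces. In section 4 we prove the best approximation result and bound the defect a priori for several classes of indefinite preconditioners. Section 5 gives the recurrences. In section 6 we show that no selection of BCG iterates has the same property, and that the logarithm in (2) is necessary for polynomially small thresholds fixed in advance.

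Several ingredients are borrowed. Delayed pivots are standard in multifrontal elimination [7], and Montgomery [14] carries vectors into the next step of a block Lanczos process over $GF(2)$. The binary pattern is that of Bentley and Saxe [6], and the operators $E_j$ in Lemma 2.1 are modeled on those of Fortin [10]. Storing the old part of a recurrence in low rank form is an idea found in [4] and [5]. The growth of block $LU$ factors when the inf-sup condition holds at every step is studied in [9] and [13].

All results assume exact arithmetic. For a general nonsymmetric problem the defect can be as large as $k$. The first bound in (2) then still holds, but the method has no advantage over GMRES.

## 2. The Factorization of Nested Galerkin Matrices

Let $a(v,w)=w^tAv$. As in [3], trial and test vectors carry inner products $(v,v')_r=v^tM_rv'$ and $(w,w')_\ell=w^tM_\ell w'$, with $M_r$ and $M_\ell$ symmetric positive definite. Residuals are measured by $\|r\|_*^2=r^tM_\ell^{-1}r$. A norm without a subscript is Euclidean. If $\Gamma$ and $\gamma$ are the largest and smallest singular values of $M_\ell^{-1/2}AM_r^{-1/2}$, then

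$$|a(v,w)|\le\Gamma\|v\|_r\|w\|_\ell,\qquad \gamma\|v\|_r\le\|Av\|_*\le\Gamma\|v\|_r. \tag{3}$$

Subspaces $\mathcal V,\mathcal W$ with $\dim\mathcal W\le\dim\mathcal V$ have bases $v_i,w_j$, orthonormal in the respective inner products, such that $a(v_i,w_j)=\sigma_i\delta_{ij}$ and $\sigma_i\ge0$. We put $\sigma_i=0$ for $\dim\mathcal W<i\le\dim\mathcal V$. We call the $\sigma_i$ the singular values of $(\mathcal V,\mathcal W)$, and $(v_i,w_i)$ its singular pairs. We use the minimax principle in the following form: if

$$\sup_{w\in\mathcal W,\ \|w\|_\ell\le1}a(v,w)\ge\theta\|v\|_r \tag{4}$$

on a subspace of $\mathcal V$ of codimension $c$, then at most $c$ singular values are less than $\theta$.

Let $\mathcal V_0\subset\mathcal V_1\subset\cdots$ and $\mathcal W_0\subseteq\mathcal W_1\subseteq\cdots$ be subspaces of $\mathbb R^n$ with $\dim\mathcal W_k\le\dim\mathcal V_k=k$. The **defect** $\nu_k(\tau)$ is the number of singular values of $(\mathcal V_k,\mathcal W_k)$ less than $\tau$. We write

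$$\bar\nu_k(\tau)=\max_{j\le k}\nu_j(\tau).$$

The inf-sup condition at step $k$, with constant $\tau$, says that $\nu_k(\tau)=0$.

The elimination *accepts* pairs $(p_i,\tilde p_i)$ that satisfy $a(p_i,\tilde p_j)=\sigma_i\delta_{ij}$ with pivots $\sigma_i>0$. The pairs accepted in the first $k$ steps lie in $\mathcal V_k\times\mathcal W_k$ and define projectors

$$R_kv=\sum_i\frac{a(v,\tilde p_i)}{\sigma_i}\,p_i,\qquad \tilde R_kw=\sum_i\frac{a(p_i,w)}{\sigma_i}\,\tilde p_i,$$

with $R_0=\tilde R_0=0$. Note that $a(R_kv,w)=a(v,\tilde R_kw)$. Put $Q_k=I-R_k$ and $\tilde Q_k=I-\tilde R_k$.

Step $k$ examines the *active spaces*

$$\mathcal Y_k=Q_{k-1}\mathcal V_k=\mathcal V_k\cap\ker R_{k-1},\qquad \tilde{\mathcal Y}_k=\tilde Q_{k-1}\mathcal W_k=\mathcal W_k\cap\ker\tilde R_{k-1}.$$

Given a threshold $\tau_k>0$, it accepts the singular pairs of $(\mathcal Y_k,\tilde{\mathcal Y}_k)$ whose singular values are at least $\tau_k$. These are biconjugate to each other and to all earlier pairs. The other directions are *deferred*. Their number is

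$$d_k=\dim Q_k\mathcal V_k\ge\dim\tilde Q_k\mathcal W_k.$$

The vectors accepted in a single step are orthonormal on each side. Hence (3) gives $\|R_k-R_{k-1}\|_r\le\Gamma/\tau_k$, and

$$\|Q_k\|_r\le C_k:=1+\Gamma\sum_{i=1}^k\frac1{\tau_i}. \tag{5}$$

It remains to bound $d_k$. The next lemma compares it with $d_j$ for any earlier step $j$. Its essential feature is that the pivots accepted up to step $j$ do not enter.

**LEMMA 2.1.** *Let $0\le j<k$ and $\tau>0$. Suppose that the pivots accepted at step $i$ are at least $\tau_i$ for $j<i<k$, and define $\theta$ by*

$$\frac1\theta=\frac2\tau+\sum_{j<i<k}\frac1{\tau_i}.$$

*Then at most $d_j+\nu_j(\tau)+\nu_k(\tau)$ singular values of $(\mathcal Y_k,\tilde{\mathcal Y}_k)$ are less than $\theta$.*

*Proof.* Let $v_i,w_i,s_i$ be the singular vectors and values of $(\mathcal V_k,\mathcal W_k)$. Define

$$E_ku=\sum_{s_i\ge\tau}\frac{(v_i,u)_r}{s_i}\,w_i,\qquad \mathcal Z_k=\operatorname{span}\{v_i:s_i<\tau\}.$$

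Then $\|E_ku\|_\ell\le\|u\|_r/\tau$ and $\dim\mathcal Z_k=\nu_k(\tau)$. Expanding $v$ in the basis $v_i$ shows that

$$a(v,E_ku)=(v,u)_r\qquad\text{if }v\in\mathcal V_k\text{ and }u\perp_r\mathcal Z_k. \tag{6}$$

Define $E_j$ and $\mathcal Z_j$ in the same way. Finally let $Eu=\sum(p_i,u)_r\,\tilde p_i/\sigma_i$, summed over the pairs accepted in steps $j+1,\dots,k-1$. Then, for all $u$ and $v$,

$$a(v,Eu)=((R_{k-1}-R_j)v,u)_r,\qquad \|Eu\|_\ell\le\|u\|_r\sum_{j<i<k}\frac1{\tau_i}. \tag{7}$$

Consider the vectors $u\in\mathcal Y_k$ that satisfy

$$u\perp_r\mathcal Z_k,\qquad u\perp_r\mathcal Z_j,\qquad \tilde Q_jE_ju=0.$$

The range of $\tilde Q_jE_j$ lies in $\tilde Q_j\mathcal W_j$. These vectors therefore form a subspace of $\mathcal Y_k$ of codimension at most $\nu_k(\tau)+\nu_j(\tau)+d_j$. For such a $u$ we have $E_ju=\tilde R_jE_ju$. Using (6) at step $j$, we obtain for every $v$

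$$a(v,E_ju)=a(R_jv,E_ju)=(R_jv,u)_r. \tag{8}$$

Now set $w=E_ku-E_ju-Eu\in\mathcal W_k$. By (6), (7) and (8),

$$a(v,w)=(Q_{k-1}v,u)_r\qquad\text{for all }v\in\mathcal V_k.$$

Taking for $v$ the vectors accepted before step $k$ gives $\tilde R_{k-1}w=0$, so $w\in\tilde{\mathcal Y}_k$. Taking $v=u$ gives $a(u,w)=\|u\|_r^2$. Since $\|w\|_\ell\le\|u\|_r/\theta$, inequality (4) holds for the active spaces on this subspace. □

A *schedule* assigns to each step $k\ge1$ an earlier step $\pi(k)$, with $0\le\pi(k)<k$. It determines depths and weights by

$$h(0)=0,\qquad h(k)=h(\pi(k))+1,\qquad \omega_k=2+\sum_{\pi(k)<i<k}\omega_i,\qquad \Omega_k=\sum_{i=1}^k\omega_i.$$

**THEOREM 2.2.** *For any schedule and any $\tau>0$, the thresholds $\tau_k=\tau/\omega_k$ give, for $k\ge1$,*

$$C_k=1+\Gamma\Omega_k/\tau,\qquad d_k\le(2h(k)-1)\,\bar\nu_k(\tau).$$

*Proof.* The first statement is the definition of $C_k$. In Lemma 2.1 take $j=\pi(k)$, so that $\theta=\tau_k$. This gives

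$$d_k\le d_{\pi(k)}+\nu_{\pi(k)}(\tau)+\nu_k(\tau).$$

The second statement follows by induction, since $d_0=\nu_0(\tau)=0$. □

**COROLLARY 2.3.** *(a) Let $b\ge2$ be an integer and let $\pi(k)=k-b^l$, where $b^l$ is the largest power of $b$ dividing $k$. Then $h(k)$ is the sum of the digits of $k$ in base $b$, and*

$$\omega_k=(2b-1)^l+1,\qquad 1+\Omega_k\le(2b-1)\,k^{\log_b(2b-1)}.$$

*In particular, the binary schedule $b=2$ gives*

$$1+\Omega_k\le3k^{\log_23},\qquad d_k\le2\bar\nu_k(\tau)\log_2(k+1).$$

*(b) Let $t_i=i(i+1)/2$. For $i\ge1$ put $\pi(t_i)=0$, and put $\pi(k)=t_i$ when $t_i<k<t_{i+1}$. Then $d_k\le3\bar\nu_k(\tau)$, and $\Omega_k\le i\,2^{i+1}$ with $i=\lceil\sqrt{2k}\,\rceil$.*

*Proof.* (a) The map $\pi$ lowers the last nonzero digit by one, which identifies $h$. The integers strictly between $\pi(k)$ and $k$ have the same exponents $l$ as $1,\dots,b^l-1$. By induction, $\omega_k$ depends only on $l$ and equals $s_l+2$, where $s_l=\Omega_{b^l-1}$. Thus

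$$s_0=0,\qquad s_{l+1}=bs_l+(b-1)(s_l+2),$$

and $s_l+1=(2b-1)^l$. Now use $\Omega_k\le s_{l+1}$ with $l=\lfloor\log_bk\rfloor$. For $b=2$, the digit sum is at most $\log_2(k+1)$.

(b) Here $h\le2$, and $\omega_{t_i+l}=2^l$ for $1\le l\le i$. Hence $\Omega_{t_{i+1}}=2\Omega_{t_i}+2^{i+2}-2$. Induction gives $\Omega_{t_i}\le i\,2^{i+1}$, and $k\le t_i$ for the stated $i$. □

The binary weights are $2,4,2,10,2,4,2,28,\dots$. Most steps demand a large pivot, while occasional steps admit much smaller ones.

## 3. Deferred Pivots in Relation to the Lanczos Process

Let $B$ be a nonsingular preconditioner, let $r_0\ne0$, and let $\tilde r_0$ be arbitrary. Put $T=B^{-1}A$ and $\tilde T=B^{-t}A^t$, so that

$$a(Tv,w)=a(v,\tilde Tw). \tag{9}$$

From now on the spaces are those of the preconditioned Lanczos process,

$$\mathcal V_k=\operatorname{span}\{T^iB^{-1}r_0:0\le i<k\},\qquad \mathcal W_k=\operatorname{span}\{\tilde T^iB^{-t}\tilde r_0:0\le i<k\}.$$

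Let $N$ be the largest dimension attained by $\mathcal V_k$. The solution $x=T^{-1}B^{-1}r_0$ lies in $\mathcal V_N$, and we consider steps $k\le N$. The spaces $\mathcal W_k$ may stop growing earlier.

**The DPBCG iterate** $x_k$ minimizes $\|r_0-Au\|_*$ over all $u\in\mathcal V_k$ that satisfy

$$\tilde p_i^t(r_0-Au)=0\qquad\text{for every test vector }\tilde p_i\text{ accepted so far}. \tag{10}$$

We write $r_k=r_0-Ax_k$. Condition (10) says that $R_ku=R_kx$. The admissible set is therefore $R_kx+Q_k\mathcal V_k$, an affine space of dimension $d_k$, and $x_k$ exists and is unique.

If $d_k=0$, then $x_k$ is the BCG iterate. A $2\times2$ composite step corresponds to three successive values $0,1,0$ of $d_k$. If nothing has been accepted, then $x_k$ is the minimal residual iterate. In contrast with look-ahead, one direction may remain deferred while arbitrarily many later ones are accepted.

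This freedom destroys the tridiagonal form of the Lanczos matrix. The following property takes its place.

**LEMMA 3.1.** *The matrices $R_kTQ_k$ and $\tilde R_k\tilde T\tilde Q_k$ have rank at most $d_k+1$.*

*Proof.* By (9),

$$R_kTQ_k=\sum_i\sigma_i^{-1}p_i\,(\tilde Q_k\tilde T\tilde p_i)^tA,\qquad \tilde R_k\tilde T\tilde Q_k=\sum_i\sigma_i^{-1}\tilde p_i\,(Q_kTp_i)^tA^t. \tag{11}$$

The vectors in parentheses lie in $\tilde Q_k\mathcal W_{k+1}$ and $Q_k\mathcal V_{k+1}$, respectively. Since $k-d_k$ pairs have been accepted, both spaces have dimension at most $d_k+1$. □

Thus $d_k+1$ combinations of the accepted vectors suffice to make a new direction conjugate to all of them. Section 5 shows how to update these combinations.

## 4. A Best Approximation Result Without an Inf-Sup Condition

**THEOREM 4.1.** *Suppose that the pivots accepted at each step $i\le k$ are at least $\tau_i$, and let $C_k$ be given by (5). Then*

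$$\|x-x_k\|_r\le\frac\Gamma\gamma\,C_k\min_{v\in\mathcal V_k}\|x-v\|_r,\qquad \|r_k\|_*\le\frac\Gamma\gamma\,C_k\min_{v\in\mathcal V_k}\|r_0-Av\|_*.$$

*Moreover, $\|r_k\|_*\le\|r_k^{\rm BCG}\|_*$ whenever the BCG iterate exists.*

*Proof.* For $v\in\mathcal V_k$, the vector $u=R_kx+Q_kv$ is admissible, and $x-u=Q_k(x-v)$. By (3) and (5),

$$\gamma\|x-x_k\|_r\le\|r_k\|_*\le\Gamma C_k\|x-v\|_r\le\frac\Gamma\gamma\,C_k\|r_0-Av\|_*.$$

The BCG iterate satisfies (10), so it too is admissible. □

The most useful norms for a nonsymmetric problem are given by

$$M_r=A^tA,\qquad M_\ell=I. \tag{12}$$

Here $\Gamma=\gamma=1$, and the singular values of $(\mathcal V_k,\mathcal W_k)$ are the cosines of the principal angles between $A\mathcal V_k$ and $\mathcal W_k$. The minimal residual over $\mathcal V_k$ is that of GMRES with right preconditioner $B$.

**THEOREM 4.2.** *Let $A$ and $B$ be nonsingular, let $r_0\ne0$ and $\tilde r_0$ be arbitrary, and let $0<\tau\le1$. With the norms (12) and the binary schedule, DPBCG is defined for $1\le k\le N$, ends with $x_N=x$, and satisfies*

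$$\|r_k\|\le\frac{3k^{\log_23}}{\tau}\,\|r_k^{\rm GMRES}\|,\qquad d_k\le2\bar\nu_k(\tau)\log_2(k+1).$$

*Proof.* We have $C_k\le(1+\Omega_k)/\tau$. Apply Theorem 4.1 and Corollary 2.3(a). □

Every convergence estimate for GMRES therefore holds for DPBCG with this extra factor. With a larger base $b$, the exponent can be brought arbitrarily close to $1$, and the storage remains logarithmic. With the schedule of Corollary 2.3(b), a bounded defect gives a recurrence of bounded length. The extra factor is then $2^{O(\sqrt k)}/\tau$, which preserves any geometric rate of convergence.

One can also prescribe the storage and dispense with the tolerance. This gives an analogue of [3, Theorem 4.1] in which the $(s+1)$st smallest singular value replaces the smallest.

**COROLLARY 4.3.** *Fix a schedule and an integer $s\ge0$. At step $j$, defer the $(2h(j)-1)s$ active directions with the smallest singular values, or all of them if there are fewer, and accept the rest. If $\bar\nu_k(\delta)\le s$ for some $\delta>0$, then no pivot accepted in the first $k$ steps is zero, and Theorem 4.1 holds with $C_k=1+\Gamma\Omega_k/\delta$.*

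*Proof.* Let $j\le k$, and assume that the pivots accepted at each step $i<j$ are at least $\delta/\omega_i$. Apply Lemma 2.1 to the steps $\pi(j)$ and $j$. The number of active singular values below $\delta/\omega_j$ is at most

$$d_{\pi(j)}+\nu_{\pi(j)}(\delta)+\nu_j(\delta)\le(2h(j)-1)s.$$

All of these are deferred, which completes the induction. □

The next result shows that the defect is the right measure of cost. A stable Galerkin projection within the two Krylov spaces must omit at least that many directions, even if it is chosen with hindsight.

**THEOREM 4.4.** *Let $\mathcal P\subseteq\mathcal V_k$ and $\tilde{\mathcal P}\subseteq\mathcal W_k$ have dimension $k-d$. Suppose that a projector $R$ onto $\mathcal P$ satisfies $a(v-Rv,w)=0$ for all $v\in\mathbb R^n$ and $w\in\tilde{\mathcal P}$, and that $\|R\|_r\le C$ with $C>0$. Then $d\ge\nu_k(\gamma/C)$.*

*Proof.* For nonzero $w\in\tilde{\mathcal P}$, choose $v\ne0$ with $a(v,w)\ge\gamma\|v\|_r\|w\|_\ell$. Then

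$$a(Rv,w)=a(v,w)\ge(\gamma/C)\|Rv\|_r\|w\|_\ell,$$

and $Rv\ne0$. Since the two dimensions are equal, every singular value of $(\mathcal P,\tilde{\mathcal P})$ is at least $\gamma/C$. Now apply (4) on $\mathcal P$. □

If the inf-sup condition holds at step $j$ with constant $\delta$, then (4) gives $\nu_k(\delta)\le k-j$ for $k\ge j$. The hypothesis of [3] thus implies $\bar\nu_k(\delta)\le1$. More generally, look-ahead steps of length at most $s+1$ that end at such indices imply $\bar\nu_k(\delta)\le s$. Theorem 6.1 will show that the converse fails.

The defect can sometimes be bounded when no inf-sup condition is available. Say that a symmetric matrix $S$ satisfies the Gårding condition $G(m,\alpha)$, with $\alpha>0$, if $v^tSv\ge\alpha\|v\|_r^2$ on a subspace of codimension $m$. If $M_r=I$ and $S$ is nonsingular and indefinite, we may take for $m$ the number of its negative eigenvalues and for $\alpha$ its smallest positive eigenvalue.

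**THEOREM 4.5.** *Let $M_r=M_\ell$ and $\tilde r_0=r_0$. The following hold for every $r_0\ne0$ and every $k\le N$.*

*(a) Let $A$ and $B$ be symmetric, and let $A$ satisfy $G(m,\alpha)$. Then $\nu_k(\alpha)\le m$. A constant threshold $\tau\le\alpha$ gives $d_k\le m$ and*

$$\|x-x_k\|_r\le\frac\Gamma\gamma\Big(1+\frac{k\Gamma}\tau\Big)\min_{v\in\mathcal V_k}\|x-v\|_r.$$

*(b) Let $A$ and $B$ be symmetric, and let some real combination $cA+c'B$ satisfy $G(m,\alpha)$. Then $\nu_k(\tau)\le m+1$ for $\tau\le\alpha/(|c|+|c'|\,\|T^{-1}\|_r)$.*

*(c) Let $B=(A+A^t)/2$ be nonsingular and satisfy $G(m,\alpha)$. Then $\nu_k(\alpha)\le m$.*

*Proof.* In (a) and (b) we have $\tilde T=T$, and in (c) we have $\tilde T=2I-T$. In each case $\mathcal W_k=\mathcal V_k$. In (a) and (c), any subspace has a subspace of codimension at most $m$ on which $a(v,v)\ge\alpha\|v\|_r^2$. By (4), $\nu_k(\alpha)\le m$.

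To finish (a), assume inductively that $\tilde R_{k-1}=R_{k-1}$. The two active spaces then coincide, and $a$ is a symmetric form on them. On both sides, the accepted vectors span the eigenspaces of this form for eigenvalues of modulus at least $\tau$. Hence $\tilde R_k=R_k$. The preceding argument, applied to $\mathcal Y_k$, gives $d_k\le m$. The error bound is Theorem 4.1.

For (b), consider the $y\in\mathcal V_{k-1}$ for which $w=Ty$ lies in the subspace of the Gårding condition. They form a space of dimension at least $k-1-m$. Put $v=cw+c'y$. Both $v$ and $w$ lie in $\mathcal V_k$. Since $Ay=Bw$,

$$a(v,w)=w^t(cA+c'B)w\ge\alpha\|w\|_r^2\ge\tau\|v\|_r\|w\|_r.$$

The first inequality shows that $v\ne0$ when $y\ne0$. Thus (4) holds on a subspace of codimension at most $m+1$. □

In (a) the preconditioner may have any inertia. The matrix $T$ may have complex eigenvalues or Jordan blocks, and the Lanczos process may break down incurably. The method uses no information about the negative eigenspace. In (b) it does not use $c$ or $c'$. Part (c) covers the splitting of Widlund [19] without assuming that the symmetric part is definite.

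## 5. Implementation

The following algorithm computes the iterates of section 3 without storing the accepted pairs. A product involving a matrix with no columns is zero.

**Algorithm DPBCG.** Set $z=B^{-1}r_0$, $\tilde z=B^{-t}\tilde r_0$ and $y=0$. Let $X,G,F,H$ and $\tilde X,\tilde G,\tilde F,\tilde H$ have no columns. For $k=1,2,\dots$, until the residual is zero or small enough, perform the following operations.

1. *Extend.* Orthonormalize $z$ against $X$ in $(\cdot,\cdot)_r$, and set
$$g=B^{-1}Az-FH^tAz,\qquad X\leftarrow[X,z],\qquad G\leftarrow[G,g],\qquad z\leftarrow g.$$
If $\tilde z\notin\operatorname{range}\tilde X$, orthonormalize $\tilde z$ against $\tilde X$ in $(\cdot,\cdot)_\ell$, and set
$$\tilde g=B^{-t}A^t\tilde z-\tilde F\tilde H^tA^t\tilde z,\qquad \tilde X\leftarrow[\tilde X,\tilde z],\qquad \tilde G\leftarrow[\tilde G,\tilde g],\qquad \tilde z\leftarrow\tilde g.$$

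2. *Select pivots.* Compute a full singular value decomposition $\tilde X^tAX=\tilde U\Sigma U^t$. Replace $X,G,\tilde X,\tilde G$ by $XU,GU,\tilde X\tilde U,\tilde G\tilde U$. Remove from these four matrices the columns whose singular values are at least $\tau_k$. Call the removed blocks $P,K,\tilde P,\tilde K$, and let $D$ be the diagonal matrix of these singular values.

3. *Eliminate.* With $S=PD^{-1}\tilde P^tA$ and $\tilde S=\tilde PD^{-1}(AP)^t$, applied in factored form, set
$$\begin{aligned}
y&\leftarrow y+PD^{-1}\tilde P^t(r_0-Ay),\\
[z,G]&\leftarrow(I-S)[z,G], & [\tilde z,\tilde G]&\leftarrow(I-\tilde S)[\tilde z,\tilde G],\\
F&\leftarrow[F,PD^{-1}], & \tilde F&\leftarrow[\tilde F,\tilde PD^{-1}],\\
H&\leftarrow(I-\tilde S)[H,\tilde K], & \tilde H&\leftarrow(I-S)[\tilde H,K].
\end{aligned}$$

4. *Compress.* Factor $H=H'Z$, where the columns of $H'$ are an orthonormal basis of $\operatorname{range}H$. Set $H\leftarrow H'$ and $F\leftarrow FZ^t$. Do the same for $\tilde H$ and $\tilde F$.

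5. *Minimize.* Set $x_k=y+Xc$, where $c$ minimizes $\|r_0-Ay-AXc\|_*$.

**THEOREM 5.1.** *For any positive thresholds, the algorithm is defined for $k\le N$ and produces the DPBCG iterates. With the norms (12) or with Euclidean norms, step $k$ needs one product with each of $A$ and $A^t$, one solve with each of $B$ and $B^t$, and $O((d_{k-1}+1)^2n)$ other operations. It uses $O(d_{k-1}+1)$ vectors, and passes at most $11d_k+10$ to the next step.*

*Proof.* We claim that after step $k$ the columns of $X$ are orthonormal, $y=R_kx$, and

$$\begin{gathered}
\operatorname{range}X=Q_k\mathcal V_k,\qquad \operatorname{range}[X,z]=Q_k\mathcal V_{k+1},\qquad G=Q_kTX,\\
R_kTQ_k=FH^tA,\qquad \operatorname{range}H\subseteq\tilde Q_k\mathcal W_{k+1}.
\end{gathered}\tag{13}$$

We also claim the corresponding relations with the two sides exchanged and $A$ replaced by $A^t$. All hold for $k=0$. Assume them after step $k-1$.

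Since $\mathcal V_k\ne\mathcal V_{k-1}$, the orthogonalized vector $z$ is nonzero. It lies in $\mathcal V_k\setminus\mathcal V_{k-1}$ and satisfies $Q_{k-1}z=z$. Hence $g=Q_{k-1}Tz$ and $\mathcal V_{k+1}=\mathcal V_k+\operatorname{span}\{Tz\}$. After the extension we therefore have

$$\operatorname{range}X=\mathcal Y_k,\qquad \operatorname{range}[X,z]=Q_{k-1}\mathcal V_{k+1},\qquad G=Q_{k-1}TX.$$

The same argument applies on the left if $\tilde z\notin\operatorname{range}\tilde X$. Otherwise $\mathcal W_{k-1}=\mathcal W_k=\mathcal W_{k+1}$, and the left relations hold with no change.

Operation 2 thus selects the pairs prescribed in section 2. We have $S=R_k-R_{k-1}$ and $Q_k=(I-S)Q_{k-1}$. The projector $I-S$ annihilates $P$ and fixes the remaining columns of $X$. This gives the first line of (13). The update of $y$ adds $SQ_{k-1}x=Sx$, so $y=R_kx$.

Next, $AS=\tilde S^tA$ and $(I-\tilde S)\tilde K=\tilde Q_k\tilde T\tilde P$. Computing as in (11), with the old $F$ and $H$, we find

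$$\begin{aligned}
R_kTQ_k&=R_{k-1}TQ_{k-1}(I-S)+STQ_k\\
&=F\big((I-\tilde S)H\big)^tA+PD^{-1}\big((I-\tilde S)\tilde K\big)^tA.
\end{aligned}$$

This is the update in operation 3. The new columns of $H$ lie in $\tilde Q_k\mathcal W_{k+1}$, and compression preserves $FH^t$. The left relations follow by symmetry. This proves the claim, and operation 5 then gives $x_k$.

After compression, $F,H,\tilde F,\tilde H$ have at most $d_k+1$ columns each, while $X,G,\tilde X,\tilde G$ have at most $d_k$ each. Besides these and $z,\tilde z,y$, we keep $AX$, $AG$, $A\tilde H$, $Az$ and $r_0-Ay$, updating them by linear combinations. The total is at most $11d_k+10$ vectors. The only new products are $Ag$ and $A^t\tilde z$. All other operations involve blocks of $O(d_{k-1}+1)$ columns. □

Other norms require in addition the application of $M_r$, $M_\ell$ and $M_\ell^{-1}$.

## 6. The Effect of the Pivoting Rule

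We first show that skipping iterates cannot replace deferring directions, even for a well conditioned problem of defect one.

**THEOREM 6.1.** *Let $\Lambda$ be a diagonal matrix of order $L$ with distinct entries in $[1,2]$, and let $f$ be a unit vector with no zero entry. Put*

$$A=\operatorname{diag}(\Lambda,6,-6),\qquad B=\operatorname{diag}(I,1,-1),\qquad r_0=\tilde r_0=(f,1,1).$$

*For $1\le k\le L$ the BCG iterates exist, and*

$$\|r_k^{\rm BCG}\|\ge2^k,\qquad \|r_k^{\rm QMR}\|\ge2/3,$$

*where QMR uses Lanczos vectors of unit length. The Galerkin matrix at the last step $N=L+1$ is singular. With Euclidean norms and threshold $1$, DPBCG satisfies*

$$d_k\le1,\qquad \|r_k\|\le6(1+6k)\,3^{1-k}.$$

*Proof.* Here $T=\operatorname{diag}(\Lambda,6,6)$. The space $\mathcal V_k=\mathcal W_k$ consists of the vectors $(p(\Lambda)f,\,p(6),\,-p(6))$ with $\deg p<k$. The last two components cancel on both sides of the Galerkin equations. Hence

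$$r_k^{\rm BCG}=(\phi_k(\Lambda)f,\ \phi_k(6),\ \phi_k(6)),$$

where $\phi_k$ is the conjugate gradient residual polynomial for $\Lambda$ and $f$. Its zeros lie in $[1,2]$, so $|\phi_k(6)|\ge2^k$. The vector $(0,1,-1)$ belongs to $\mathcal V_{L+1}$ and is conjugate to that whole space.

The QMR residual is $\sum_{j=0}^kc_jr_j^{\rm BCG}$, where the $c_j$ minimize $\sum c_j^2\|r_j^{\rm BCG}\|^2$ subject to $\sum c_j=1$. Thus $c_j$ is proportional to $\|r_j^{\rm BCG}\|^{-2}$. Since $\|r_0\|^2=3$ and $\|r_j^{\rm BCG}\|^2\ge2\cdot4^j$, we get $c_0\ge2/3$. Also $f^t\phi_j(\Lambda)f=0$ for $j\ge1$, so the QMR residual has component $c_0$ along $(f,0,0)$.

Finally, the residual polynomial $(1-\lambda/6)(1-2\lambda/3)^{k-1}$ shows that $\|r_k^{\rm GMRES}\|\le3^{1-k}$. The matrix $A$ satisfies $G(1,1)$, and $\Gamma=6$, $\gamma\ge1$. Apply Theorems 4.1 and 4.5(a). □

We now show that no other sequence of polynomially small thresholds improves the order of the storage bound in Theorem 4.2.

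**THEOREM 6.2.** *Let $s\ge1$ and $L\ge2$ be integers, and fix thresholds $\tau_1,\dots,\tau_{sL}$ in $[1/C,1/2]$. Put $q=1+\lfloor\log_{5/4}(C/2)\rfloor$, and let $\mu$ be the least nonnegative integer with $\binom{\mu+q}{q}\ge L$. There is a problem of order $sL$, with $B=I$ and the norms (12), such that*

$$\bar\nu_{sL}(1)\le s,\qquad \max_kd_k\ge s\lfloor\mu/5\rfloor.$$

*If $C\le L^c$, then $\mu\ge c'\log L$, where $c'>0$ depends only on $c$.*

*Proof.* Divide the steps into $L$ consecutive blocks of length $s$. Let $\beta_i\ge2$ be the reciprocal of the smallest threshold in block $i$, and put

$$\lambda_i=\lfloor\log_{5/4}(\beta_i/2)\rfloor\in\{0,\dots,q-1\}.$$

For $t\le L$, let $\mathcal I_t$ be the set of $i\le t$ such that $\lambda_i\ge\lambda_j$ whenever $i\le j\le t$. The $\lambda_i$ with $i\in\mathcal I_t$, read in order, form a nonincreasing word.

Passing from $t$ to $t+1$ deletes the final letters smaller than $\lambda_{t+1}$ and appends $\lambda_{t+1}$. The word strictly increases in lexicographic order, so the $L$ words are distinct. There are only $\binom{\mu-1+q}{q}<L$ nonincreasing words of length less than $\mu$. Hence $|\mathcal I_t|\ge\mu$ for some $t$, which we fix. By the definition of $\lambda_i$,

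$$\beta_i>\tfrac45\beta_j\qquad\text{if }i\in\mathcal I_t\text{ and }i\le j\le t. \tag{14}$$

We construct biorthonormal bases $u_k,\tilde u_k$ of $\mathbb R^{sL}$. From $\mathcal I_t$ take $\lfloor\mu/5\rfloor$ successive groups $i_1<\dots<i_5$. For each group use $s$ copies, in separate triples of coordinates, of the three pairs

$$(e_1+c_1e_0,\ e_1),\qquad(e_2+c_2e_0,\ e_2),\qquad(e_0,\ e_0-c_1e_1-c_2e_2),$$

where $1+c_1^2=\beta_{i_2}^2$ and $1+c_2^2=\beta_{i_4}^2$. Assign the first pairs to the steps of block $i_1$, the second to block $i_3$, and the third to block $i_5$. To every other step assign $(e,e)$, with $e$ a new coordinate vector.

Let $U=[u_1,\dots,u_{sL}]$, and let $J$ be a nonsingular irreducible tridiagonal matrix. Put $A=UJU^{-1}$, $r_0=A^{-1}u_1$ and $\tilde r_0=\tilde u_1$. Then

$$A\mathcal V_k=\operatorname{span}\{u_1,\dots,u_k\},\qquad \mathcal W_k=\operatorname{span}\{\tilde u_1,\dots,\tilde u_k\}.$$

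At any step, at most $s$ triples have been begun and not completed. Each contributes at most one cosine below $1$, because two planes in $\mathbb R^3$ share a line. Completed triples and the pairs $(e,e)$ contribute none. Hence $\nu_k(1)\le s$.

As long as each triple has at most one active pair, the active singular values are the cosines of the individual pairs. The first pair of a triple has cosine $1/\beta_{i_2}$, so it is accepted by the end of block $i_2$. The second is likewise accepted by the end of block $i_4$. By induction, no triple ever has two active pairs.

The cosine $\sigma$ of the third pair satisfies, by (14),

$$\sigma^{-2}=\beta_{i_2}^2+\beta_{i_4}^2-1>\tfrac{32}{25}\beta_j^2-1\ge\beta_j^2\qquad(i_5\le j\le t).$$

All $s\lfloor\mu/5\rfloor$ third pairs are therefore still deferred at the end of block $t$.

If $C\le L^c$, then $q\le c''\log L$ with $c''$ depending only on $c$. Put $\xi=\mu/\log L$. From $L\le\binom{\mu+q}{\mu}\le(\mathrm e(1+q/\mu))^\mu$ we obtain

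$$\xi\log\big(\mathrm e(1+c''/\xi)\big)\ge1.$$

The left side tends to zero with $\xi$, so $\xi$ is bounded below in terms of $c$. □

Theorem 6.2 concerns thresholds fixed in advance. We do not know whether a deterministic adaptive rule can combine $O(\nu+1)$ stored vectors with a polynomial constant for all nonsymmetric problems.
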